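\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{rk}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}_\alpha}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vo}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\veps}{{\bm\varepsilon}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lwce}{\operatorname{lwce}}
\newcommand{\gwce}{\operatorname{gwce}}

\title{Estimating the Maximum of a H\"older Function from Inexact Data:\\
A Short Proof of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foucart recently found worst-case optimal procedures for estimating the maximum
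of a H\"older function from inexact values at prescribed points. In particular,
when all error bounds are equal, the largest observation plus an explicit
constant is globally optimal. This note derives that theorem from one chain of
inequalities and one tent function, without recourse to the local theory. The
simplification comes from testing procedures on the vector of error bounds
instead of the zero vector. It also removes the restriction to equal error
bounds, so that a two-sided estimate becomes an equality, and it yields an
exactly optimal procedure for jittered datasites. The companion theorem on local
optimality is reproved in a few lines, in its full generality.
\end{abstract}

\noindent\emph{Key words and phrases:} optimal recovery, H\"older functions,
global optimization, bounded errors.

\noindent\emph{AMS classification:} 26A16, 65D15, 90C47.

\section{Introduction}

How much work does it take to find the best estimate of the maximum $\max[f]$ of
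a function known only through a few inexact values? The question is asked here
in the setting of Foucart \cite{Fou}. The function is defined on a compact metric
space $\cX$ and belongs, for some $\alpha\in(0,1]$, to
\[
\cH:=\{f:\cX\to\bR \;:\; |f(x)-f(x')|\le\rho(x,x')\text{ for all }x,x'\in\cX\},
\]
where $\rho:=\dist^\alpha$ is again a metric. Datasites
$x^{(1)},\dots,x^{(M)}\in\cX$ and error bounds
$\veps=(\eps_1,\dots,\eps_M)\in[0,\infty)^M$ are fixed, and $\rho_m$ stands for
$\rho(\cdot,x^{(m)})$. The functions \emph{consistent} with a data vector
$\vy\in\bR^M$ form the set
\[
\cF_\vy:=\{f\in\cH \;:\; |f(x^{(m)})-y_m|\le\eps_m\text{ for }m=1,\dots,M\}.
\]
For a quantity of interest $\Gamma(f)$ in a normed space $Z$, the local
worst-case error of an estimate $z\in Z$ and the global worst-case error of a
procedure $\Delta:\bR^M\to Z$ are
\[
\lwce_\vy(z):=\sup_{f\in\cF_\vy}\|\Gamma(f)-z\|,
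\qquad
\gwce(\Delta):=\sup_{\vy\in\bR^M,\ f\in\cF_\vy}\|\Gamma(f)-\Delta(\vy)\|.
\]

The local error is minimized in \cite[Theorem 1]{Fou}, for every monotone
$\Gamma$, by means of the envelopes
\begin{equation}\label{Env}
\ell_\vy:=\max_m\,(y_m-\eps_m-\rho_m),
\qquad
u_\vy:=\min_m\,(y_m+\eps_m+\rho_m).
\end{equation}
The central result on the maximum, \cite[Theorem 4]{Fou}, concerns the global
error. When all $\eps_m$ equal some $\eps$, it states that
\begin{equation}\label{Equal}
\vy\mapsto\max_m y_m+\tfrac12\max[U]
\quad\text{is globally optimal, with error}\quad
\tfrac12\max[U]+\eps,
\end{equation}
where $U:=\min_m\rho_m$. This is deduced from a lower and an upper bound
\cite[Theorem 5]{Fou} that rely on the envelopes and that coincide only for equal
error bounds.

Several ingredients used below are older. The maximum was treated for exact data
by Sukharev \cite{Suk}, Wasilkowski \cite{Was}, and Novak
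\cite[Section 1.3]{Nov}. Confronting the zero function with a bump that produces
the same data is the standard lower-bound device of that literature, see
\cite[Proposition 2.2]{Kri} for a recent account. The envelopes go back to McShane
\cite{McS}, and they served for the recovery of $f$ itself in \cite{MN} (bounded
noise) and \cite{Bel} (exact data). The guaranteed lower bound
$\max_m(y_m-\eps_m)$ on $\max[f]$ appears in the error certificates of de Montbrun
and Gerchinovitz \cite{MG}. Finally, for convex model sets, a Hahn--Banach
argument in \cite{Fou2} shows that some supremum of affine functionals is
globally optimal, without giving it in closed form. No result from these works,
or from \cite{Fou}, is assumed in the proofs.

The contribution of this note is a shorter proof of a statement stronger than
\eqref{Equal}. Set
\begin{equation}\label{LR}
L(\vy):=\max_m\,(y_m-\eps_m),
\qquad
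R:=\max_{x\in\cX}\,\min_m\big(2\eps_m+\rho_m(x)\big).
\end{equation}
Then $\max[f]$ always lies between $L(\vy)$ and $L(\vy)+R$, and both ends are
reached at $\vy=\veps$, by the zero function and by a tent of height $R$. Hence
$L+R/2$ is globally optimal for \emph{arbitrary} error bounds. This is
Theorem~\ref{ThmGlo} in Section~\ref{SecGlo}, where the argument is also extended
to jittered data and to other model sets. Section~\ref{SecLoc}, on which
Theorem~\ref{ThmGlo} does not depend, first reproves the local theorem. The proof
given there is a condensed form of the known one rather than a new method.

Only the following elementary facts about $\cH$ are needed. Its members are
continuous, so they attain their maxima. It contains the constants and, by the
triangle inequality, the cones $c\pm\rho(\cdot,x)$. It is stable under finite
maxima, since $|\max_i a_i-\max_i b_i|\le\max_i|a_i-b_i|$, and likewise under
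finite minima. Throughout, $t_+:=\max\{t,0\}$.

\section{Locally Optimal Procedures}\label{SecLoc}

In this section, $Z$ is a Banach lattice, so that $-w\le z\le w$ implies
$\|z\|\le\|w\|$. The map $\Gamma$, from the bounded functions on $\cX$ into $Z$,
is monotone, meaning that $f\le g$ implies $\Gamma(f)\le\Gamma(g)$. The maximum
is one such map.

\begin{thm}[{\cite[Theorem 1]{Fou}}]\label{ThmLoc}
If $\cF_\vy\ne\emptyset$, then $\lwce_\vy$ is minimized at
$\frac12\big(\Gamma(\ell_\vy)+\Gamma(u_\vy)\big)$, and its minimal value is
$\frac12\|\Gamma(u_\vy)-\Gamma(\ell_\vy)\|$.
\end{thm}

\begin{proof}
For $f\in\cH$, the constraint $|f(x^{(m)})-y_m|\le\eps_m$ is equivalent to
$|f-y_m|\le\eps_m+\rho_m$ on $\cX$: use the H\"older condition in one direction
and evaluate at $x^{(m)}$ in the other. Thus
\[
\cF_\vy=\{f\in\cH\;:\;\ell_\vy\le f\le u_\vy\}.
\]
This set being nonempty, one has $\ell_\vy\le u_\vy$. It therefore contains
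$\ell_\vy$ and $u_\vy$, which are a maximum and a minimum of cones. With
$a:=\Gamma(\ell_\vy)$ and $b:=\Gamma(u_\vy)$, each $f\in\cF_\vy$ satisfies
$a\le\Gamma(f)\le b$, that is, $-(b-a)\le2\Gamma(f)-a-b\le b-a$. So, for every
$z\in Z$,
\[
\Big\|\Gamma(f)-\frac{a+b}{2}\Big\|
\le\frac{\|b-a\|}{2}
\le\frac{\|b-z\|+\|a-z\|}{2}
\le\lwce_\vy(z).
\]
Taking the supremum over $f\in\cF_\vy$ gives both assertions.
\end{proof}

\begin{rk}
At this level of generality, the consistency of the envelopes cannot be bypassed,
because the theorem implies it. Indeed, if $\ell_\vy\ne u_\vy$, let $\Gamma(f)$ be
$1$ when $f\ge u_\vy$ and $0$ otherwise. A minimal error of $1/2$ forces some
consistent $f$ to satisfy $f\ge u_\vy$, hence $f=u_\vy$. The global problem for the
maximum, by contrast, can be solved without this information.
\end{rk}

\section{Globally Optimal Procedures}\label{SecGlo}

From here on, the quantity of interest is $\Gamma(f)=\max[f]$, and $L$ and $R$ are
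as in \eqref{LR}.

\subsection{The case of H\"older functions}

\begin{thm}\label{ThmGlo}
For arbitrary error bounds $\eps_1,\dots,\eps_M\ge0$,
\[
\min_{\Delta:\bR^M\to\bR}\gwce(\Delta)=\frac R2,
\qquad\text{and a minimizer is}\qquad
\Delta^\star(\vy):=L(\vy)+\frac R2 .
\]
\end{thm}

\begin{proof}
If $f\in\cF_\vy$ attains its maximum at $x$, then for every $m$,
\begin{equation}\label{Chain}
y_m-\eps_m\;\le\; f(x^{(m)})\;\le\; f(x)\;\le\; y_m+\eps_m+\rho_m(x)
\;\le\; L(\vy)+2\eps_m+\rho_m(x).
\end{equation}
Maximizing over $m$ on the left and minimizing over $m$ on the right gives
$L(\vy)\le\max[f]\le L(\vy)+R$. Hence $\gwce(\Delta^\star)\le R/2$.

Conversely, let $x^\star$ attain the maximum defining $R$, so that
$R-\rho_m(x^\star)\le2\eps_m$ for all $m$. The zero function and the tent
$\big(R-\rho(\cdot,x^\star)\big)_+$ belong to $\cH$ and take values in
$[0,2\eps_m]$ at each $x^{(m)}$, so both are consistent with $\vy=\veps$. Their
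maxima are $0$ and $R$. Whatever $\Delta$ is, the number $\Delta(\veps)$ misses
one of these by at least $R/2$.
\end{proof}

Both global results of \cite{Fou} on the maximum follow at once.

\begin{cor}[{\cite[Theorems 4 and 5]{Fou}}]\label{Cor}
If all $\eps_m$ equal $\eps$, then \eqref{Equal} holds. For arbitrary error
bounds, every $\Delta:\bR^M\to\bR$ satisfies
\[
\gwce(\Delta)\ge\tfrac12\max[u_\vo]+\tfrac12\min_m\eps_m,
\]
and the procedure
$\widetilde\Delta(\vy):=\max_m y_m+\frac12\max[u_\vo]-\frac12\max_m\eps_m$
satisfies
\[
\gwce(\widetilde\Delta)\le\tfrac12\max[u_\vo]+\tfrac12\max_m\eps_m .
\]
\end{cor}

\begin{proof}
For equal bounds, substitute $L(\vy)=\max_m y_m-\eps$ and $R=\max[U]+2\eps$ in
Theorem~\ref{ThmGlo}. In general, $R\ge\max[u_\vo]+\min_m\eps_m$, which gives the
lower bound. For the upper bound, \eqref{Chain} places $\max[f]$ between
$\max_m y_m-\max_m\eps_m$ and $\max_m y_m+\max[u_\vo]$, and
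$\widetilde\Delta(\vy)$ is the midpoint of these two numbers.
\end{proof}

The proof of Theorem~\ref{ThmGlo} shares with \cite{Fou} the usual scheme of
bracketing $\max[f]$ and exhibiting two functions with the same data. It departs
from it in two respects.
\begin{itemize}
\item \emph{The local theory is not used.} The test functions in \cite{Fou} are
the envelopes $\ell_\vo$ and $u_\vo$. One must then know that both are H\"older,
which is borrowed from the proof of the local theorem, check that both fit the
zero data vector, and compute $\max[\ell_\vo]$. Here the test functions are zero
and a single truncated cone, and their maxima are evident.

\item \emph{The hardest data vector is $\veps$, and in general not $\vo$.} This is
why the same number $R$ comes out of both halves of the proof. For instance, take
$\cX=[0,1]$, $\alpha=1$, datasites $0$ and $1$, and $\veps=(0,1/2)$. Then
$\max[\ell_\vo]=0$, $\max[u_\vo]=3/4$, and $R=1$. By Theorem~\ref{ThmLoc}, the zero
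data vector cannot yield a lower bound better than $3/8$, whereas the minimal
global error is $1/2$. The procedure $\widetilde\Delta$ is not optimal here,
since it errs by $5/8$ for $f=0$ and $\vy=\veps$.
\end{itemize}

\begin{rk}
The same proof handles jittered data, for which \cite{Fou} discusses near
optimality with a factor $9$. Suppose that $|y_m-f(\xi^{(m)})|\le\eps_m$ for an
unknown point $\xi^{(m)}$ of a known nonempty closed set $A_m\subseteq\cX$, and
that the worst case is also taken over these points. In \eqref{LR}, replace
$\rho_m$ by the continuous function
\[
\rho_m(x):=\max_{\xi\in A_m}\rho(x,\xi).
\]
Then \eqref{Chain} holds with $\xi^{(m)}$ in place of $x^{(m)}$. Moreover, the zero
function and the tent are both consistent with $\vy=\veps$ when each $\xi^{(m)}$
is a point of $A_m$ farthest from $x^\star$. Thus $L+R/2$ is exactly optimal, with
error $R/2$.
\end{rk}

\subsection{The case of other model sets}

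The special role of the data vector $\veps$ has an explanation that does not
involve the metric. Cutting off a function below the level $L(\vy)$ turns any
instance of the problem into an instance with data $\veps$. In the next
statement, $\cX$ is an arbitrary set, the errors are defined with $\cK$ in place
of $\cH$, and maxima of functions are read as suprema.

\begin{thm}\label{ThmTrunc}
Let $\cK$ be a nonempty set of bounded functions on $\cX$ such that
$(f-c)_+\in\cK$ for all $f\in\cK$ and $c\in\bR$, and let
\[
R_\cK:=\sup\{\max[g]\;:\;g\in\cK,\ 0\le g(x^{(m)})\le2\eps_m\text{ for all }m\}.
\]
Then $\inf_\Delta\gwce(\Delta)=R_\cK/2$. If $R_\cK$ is finite, the infimum is
attained by $L+R_\cK/2$.
\end{thm}

\begin{proof}
The functions $g$ in the supremum are the members of $\cK$ consistent with
$\veps$. The zero function is one of them, since $(f-c)_+=0$ for large $c$. So
$\gwce(\Delta)\ge\max[g]/2$ for every such $g$ and every $\Delta$, which is the
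lower bound. Next, if $f\in\cK$ is consistent with $\vy$, then $\max[f]\ge L(\vy)$
and $f(x^{(m)})-L(\vy)\le2\eps_m$ for all $m$. Hence $g:=(f-L(\vy))_+$ is
consistent with $\veps$, and
\[
0\le\max[f]-L(\vy)=\max[g]\le R_\cK .
\]
This gives $\gwce(L+R_\cK/2)\le R_\cK/2$ when $R_\cK$ is finite.
\end{proof}

The hypothesis holds for the bounded functions with any prescribed modulus of
continuity, and for the absolutely continuous functions on $[0,1]$ with
$\|f'\|_{L_p}\le1$. On a convex domain, it also holds for the quasiconcave members
of $\cH$, which in general do not form a convex set. In all these cases, the model
set affects the optimal procedure only through an additive constant.

\begin{thebibliography}{10}

\bibitem{Bel}
G.~Beliakov.
\emph{Interpolation of Lipschitz functions.}
J. Comput. Appl. Math. 196 (2006), 20--44.

\bibitem{Fou}
S.~Foucart.
\emph{Learning the maximum of a H\"older function from inexact data.}
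arXiv:2509.25209 (2025).

\bibitem{Fou2}
S.~Foucart.
\emph{Optimal algorithms for nonlinear estimation with convex models.}
arXiv:2512.20826 (2025).

\bibitem{Kri}
D.~Krieg.
\emph{Randomized versus deterministic optimization for convex and symmetric input
classes.}
arXiv:2611.37642 (2026).

\bibitem{McS}
E.~J.~McShane.
\emph{Extension of range of functions.}
Bull. Amer. Math. Soc. 40 (1934), 837--842.

\bibitem{MN}
M.~Milanese and C.~Novara.
\emph{Set Membership identification of nonlinear systems.}
Automatica 40 (2004), 957--975.

\bibitem{MG}
\'E.~de Montbrun and S.~Gerchinovitz.
\emph{Certified multi-fidelity zeroth-order optimization.}
SIAM/ASA J. Uncertain. Quantif. 12 (2024), 1135--1164.

\bibitem{Nov}
E.~Novak.
\emph{Deterministic and Stochastic Error Bounds in Numerical Analysis.}
Lecture Notes in Mathematics 1349, Springer, 1988.

\bibitem{Suk}
A.~G.~Sukharev.
\emph{Optimal strategies of the search for an extremum.}
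USSR Comput. Math. Math. Phys. 11 (1971), 119--137.

\bibitem{Was}
G.~W.~Wasilkowski.
\emph{Some nonlinear problems are as easy as the approximation problem.}
Comput. Math. Appl. 10 (1984), 351--363.

\end{thebibliography}

\end{document}
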